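# Newton-type Multilevel Optimization without Fine Correction Steps: Sharp Rates for Elliptic Problems on Tensor Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho, Kočvara and Parpas observed that a multilevel optimization method can do without fine correction steps if it uses several coarse models whose spaces together span the fine space. We determine how fast the resulting Newton-type method is. We consider a $d$-dimensional cube with $N$ cells per side, multilinear interpolation, and convex objectives whose Hessians are uniformly equivalent to the Dirichlet Laplacian. For every fixed spanning family of periodic tensor grids, visited cyclically or at random, the worst-case number of steps needed to halve the (expected) optimality gap is $\Theta(N^{\min\{4s,\,4d-2\}})$. Here $s\in\{0,\dots,d\}$ is a combinatorial invariant of the family, and no other order of visits gives a smaller exponent. For example, in two dimensions, all shifts of the square grids with spacings $\{2\}$, $\{2,3\}$ and $\{2,3,5\}$ need $\Theta(N^6)$, $\Theta(N^4)$ and $\Theta(1)$ steps, respectively. We also show that tensor grids with a spacing of at least $m<N/4$ fine cells need $\Omega(m^{4d-2})$ steps in the worst case, however they are chosen, and we give a randomized choice that attains this bound.

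## 1. Introduction

Multigrid methods divide the work of solving a discretized elliptic problem between two procedures. A coarse grid removes the smooth part of the error, and an iteration on the fine grid removes the oscillatory part [1]. Nash [10], Gratton, Sartenaer and Toint [5], and Wen and Goldfarb [14] carried this division over to optimization, where the two procedures become coarse and fine correction steps.

Ho, Kočvara and Parpas [8] analyzed the Newton-type multilevel optimization method (NeMO), whose coarse model is built from the restricted gradient and the Galerkin projection of the Hessian. A single coarse model makes no progress when the gradient lies in the kernel of the restriction operator, and they describe two remedies. The first is to take fine correction steps, and their convergence analysis concerns this case. The second is to use several coarse models, cyclically or at random. They prove that if the rows of the restriction operators span the fine space, then some coarse model gives a descent direction [8, Proposition 2.7]. They give no rate for the second remedy.

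Later analyses rely on fine steps or assume that the restricted gradient is large. Vanmaele, Elshiaty and Petra [13] prove linear convergence of a method that uses fine steps. Tsipinakis and Voigt [12, Proposition 2.3] prove an $O(k^{-2})$ rate for a regularized Newton method with coarse steps only, assuming that $\|R\nabla f\|\ge\sigma\|\nabla f\|$ at every iterate. The theory of subspace correction [6, 11, 15, 16] reduces rates of this kind to a stable decomposition constant, which must then be estimated for the spaces at hand. Multiple coarse grids also have a history in linear multigrid. Frederickson and McBryan [4] combine all shifts of a dyadic grid with a smoother, while Hackbusch [7] and Douglas and Miranker [2] use additional coarse spaces designed to represent what the usual one misses.

To our knowledge, these works do not determine whether ordinary coarse grids with ordinary interpolation can replace the fine correction step, or at what cost. We answer both questions for tensor grids on a cube with $N$ cells per side, multilinear interpolation, and uniformly elliptic convex objectives. Our contributions are as follows.

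- We attach to each spanning family of periodic tensor grids an integer $s\in\{0,\dots,d\}$, called its *defect*. For a fixed family, the cyclical and probabilistic approaches of [8] need $\Theta(N^\gamma)$ steps in the worst case to halve the (expected) gap, where $\gamma=\min\{4s,4d-2\}$. The lower bound holds for every objective in the class and every order of the grids (Theorem 4.6).

- For these families we obtain the sharp quantitative form of [8, Proposition 2.7]. The smallest possible value of $\max_i\|R_ig\|/\|g\|$ is $\Theta(N^{-2s})$ (Corollary 4.7).

- If the coarse nodes are at least $m<N/4$ fine cells apart in each direction, every sequence of tensor grids, periodic or not, needs $\Omega(m^{4d-2})$ steps in the worst case. Random sampling from an explicit family attains this bound (Theorem 5.3).

- We compute the defect for natural families (Section 6). The family of all shifts of cubic grids with prescribed spacings has a mesh-independent rate if and only if no set of $d$ primes contains a divisor of every spacing. Dyadic spacings give the worst exponent, $4d-2$.

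Section 2 describes the models and the algorithm. Section 3 reduces upper and lower bounds on the rate to linear algebra. Section 4 treats periodic families, Section 5 treats grids with large spacing, and Section 6 contains the examples.

## 2. Multilevel Models

This section fixes the class of objectives and the coarse models, and translates the spanning condition of [8] into a condition on the grids.

### 2.1. Problem Formulation

Let $\Omega=\{1,\dots,N-1\}^d$. We regard a vector in $\mathbb R^\Omega$ as a function on $\{0,\dots,N\}^d$ that vanishes on the boundary. Let $T=\operatorname{tridiag}(-1,2,-1)$ have size $N-1$, and let $T_j$ denote $T$ acting in direction $j$. The matrices $T_j$ commute. We define

$$
A=\sum_{j=1}^dT_j,\qquad B=\prod_{j=1}^dT_j,\qquad T_J=\prod_{j\in J}T_j\quad\text{for }J\subseteq\{1,\dots,d\}.
$$

The eigenvalues of $T$ lie in $[\lambda,4]$, where

$$
\frac4{N^2}\le\lambda=4\sin^2\frac{\pi}{2N}\le\frac{\pi^2}{N^2},
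$$

and $t\mapsto\sin(\pi t/N)$ is an eigenvector for $\lambda$. We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_A^2=\langle Au,u\rangle$, and $\|r\|_*^2=\langle A^{-1}r,r\rangle$. Thus $\|u\|_A^2$ is the sum of the squared differences of $u$ along the edges of the fine grid.

The fine model is $\min\{f(x):x\in\mathbb R^\Omega\}$. The following assumption holds throughout.

**Assumption 2.1.** The function $f$ is twice continuously differentiable, and there are constants $0<\mu\le L$ such that

$$
\mu A\preceq\nabla^2f(x)\preceq LA\qquad\text{for all }x.
$$

Our estimates depend on $f$ only through $L/\mu$. This ratio equals one for Poisson's equation. It is bounded independently of $N$ for any sum of convex functions of the edge differences whose second derivatives lie between two fixed positive constants, with or without a linear term.

Let $f_\star$ be the optimal value. Assumption 2.1 has the standard consequences

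$$
\frac{\|\nabla f(x)\|_*^2}{2L}\le f(x)-f_\star\le\frac{\|\nabla f(x)\|_*^2}{2\mu},\qquad
\|\nabla f(x)-\nabla f(x')\|_*\le L\|x-x'\|_A. \tag{1}
$$

A *tensor grid* is a nonempty set $\Gamma=\Gamma_1\times\dots\times\Gamma_d\subseteq\Omega$. The *cells* of $\Gamma_j$ are the intervals between consecutive points of $\Gamma_j\cup\{0,N\}$. Let $V(\Gamma_j)\subseteq\mathbb R^{N-1}$ consist of the vectors that are affine on every cell, and let

$$
V(\Gamma)=V(\Gamma_1)\otimes\dots\otimes V(\Gamma_d).
$$

The prolongation operator $P:\mathbb R^\Gamma\to V(\Gamma)$ is multilinear interpolation of nodal values, and the restriction operator is $R=P^T$. For $d=1,2$, even $N$, and the grid of even nodes, these are the operators of [8, Sections 4 and 5], up to a scaling of $R$ that does not affect the step.

### 2.2. The Algorithm with Multiple Coarse Grids

We study the coarse correction step and line search of NeMO, with a grid that may change at every iteration.

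> **Algorithm 1** (NeMO without fine correction steps).
>
> **Input:** $x_0\in\mathbb R^\Omega$, $\rho\in(0,1/2)$, $\beta\in(0,1)$.
>
> For $k=0,1,2,\dots$:
>
> 1. Choose a tensor grid, with operators $P$ and $R$.
> 2. With $g_k=\nabla f(x_k)$, compute $\hat d_k=-P[R\nabla^2f(x_k)P]^{-1}Rg_k$.
> 3. Find the largest $\alpha_k\in\{1,\beta,\beta^2,\dots\}$ such that $f(x_k+\alpha_k\hat d_k)\le f(x_k)+\rho\alpha_k\langle g_k,\hat d_k\rangle$.
> 4. Set $x_{k+1}=x_k+\alpha_k\hat d_k$.

Given grids $\Gamma^1,\dots,\Gamma^p$, the *cyclical approach* repeats them in this order. The *probabilistic approach* draws them independently with probabilities $\omega_1,\dots,\omega_p>0$. We write $f_k=f(x_k)$ and $\Delta_k=f_k-f_\star$.

### 2.3. Connection with Coverings

The matrix $B$ turns membership in a coarse space into a condition on supports.

**Proposition 2.2.** *A vector $u$ belongs to $V(\Gamma)$ if and only if $Bu$ is supported in $\Gamma$. Consequently, $V(\Gamma^1)+\dots+V(\Gamma^p)=\mathbb R^\Omega$ if and only if $\Gamma^1\cup\dots\cup\Gamma^p=\Omega$.*

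*Proof.* A vector in $\mathbb R^{N-1}$ is affine on the cells of $\Gamma_j$ exactly when its second difference vanishes outside $\Gamma_j$. Hence $V(\Gamma_j)=T^{-1}\mathbb R^{\Gamma_j}$, where vectors are extended by zero. Taking tensor products gives $V(\Gamma)=B^{-1}\mathbb R^\Gamma$, and both statements follow. ∎

The spanning condition of [8] therefore says that every fine node belongs to some coarse grid. As we will see, the rate depends on how the grids overlap.

## 3. Convergence of Coarse Correction Steps

In this section we derive one criterion for fast convergence and one for slow convergence. Both use the seminorm

$$
\|r\|_\Gamma=\max_{0\ne u\in V(\Gamma)}\frac{\langle r,u\rangle}{\|u\|_A}\le\|r\|_*.
$$

The first lemma is the line search estimate of [8, Lemma 3.1], written in the energy norm.

**Lemma 3.1.** *If iteration $k$ uses the grid $\Gamma$, then*

$$
f_k-f_{k+1}\ge\frac{\rho\beta\mu}{L^2}\|g_k\|_\Gamma^2
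\qquad\text{and}\qquad
f_k-f_{k+1}\ge\rho\mu\|x_{k+1}-x_k\|_A^2.
$$

*Proof.* Let $H=\nabla^2f(x_k)$ and

$$
\chi^2=-\langle g_k,\hat d_k\rangle=\langle H\hat d_k,\hat d_k\rangle=\max_{0\ne u\in V(\Gamma)}\frac{\langle g_k,u\rangle^2}{\langle Hu,u\rangle}.
$$

Then $\chi^2\ge\|g_k\|_\Gamma^2/L$ and $\chi^2\ge\mu\|\hat d_k\|_A^2$. By Taylor's theorem,

$$
f(x_k+\alpha\hat d_k)\le f_k-\alpha\chi^2+\frac{L}{2\mu}\alpha^2\chi^2.
$$

Every $\alpha\in(0,\mu/L]$ therefore passes the line search, so $\beta\mu/L\le\alpha_k\le1$. Both claims follow from $f_k-f_{k+1}\ge\rho\alpha_k\chi^2$. ∎

The next lemma is a form of the usual subspace correction estimate [6, 11, 15]. We include a proof for Algorithm 1.

**Lemma 3.2.** *Suppose that every $u\in\mathbb R^\Omega$ can be written as*

$$
u=\sum_{i=1}^pu_i,\qquad u_i\in V(\Gamma^i),\qquad\sum_{i=1}^p\omega_i^{-1}\|u_i\|_A^2\le K\|u\|_A^2. \tag{2}
$$

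*Let $\theta=\rho\beta\mu^2/L^2$. The probabilistic and cyclical approaches satisfy, respectively,*

$$
\mathbb E\Delta_k\le\Big(1-\frac{2\theta}{K}\Big)^k\Delta_0
\qquad\text{and}\qquad
\Delta_k\le\Big(1-\frac{\theta}{2pK}\Big)^{\lfloor k/p\rfloor}\Delta_0.
$$

*Proof.* Apply (2) to $u=A^{-1}g_k$. Since $\|g_k\|_*^2=\sum_i\langle g_k,u_i\rangle$, the Cauchy–Schwarz inequality and (1) give

$$
2\mu\Delta_k\le\|g_k\|_*^2\le K\sum_i\omega_i\|g_k\|_{\Gamma^i}^2. \tag{3}
$$

The first claim follows from Lemma 3.1 by taking conditional expectations.

For the second claim, consider one sweep $x_0,\dots,x_p$ and put $D=f_0-f_p$. By (1) and both parts of Lemma 3.1,

$$
\|g_0\|_{\Gamma^i}\le\|g_{i-1}\|_{\Gamma^i}+L\|x_{i-1}-x_0\|_A
\le L\sqrt{\frac{D}{\rho\beta\mu}}+L\sqrt{\frac{pD}{\rho\mu}}
\le2L\sqrt{\frac{pD}{\rho\beta\mu}}.
$$

Now (3) yields $D\ge\theta\Delta_0/(2pK)$. The same argument applies to every sweep, and $\Delta_k$ is nonincreasing. ∎

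In the other direction, a gradient that is small on every grid delays the algorithm, whatever the order of the grids.

**Lemma 3.3.** *Suppose that $r\ne0$ satisfies $\|r\|_\Gamma^2\le\eta\|r\|_*^2$ for every grid $\Gamma$ in a collection $\mathcal G$.*

*(i) There is a nonoptimal $x_0$ such that, for every sequence of grids from $\mathcal G$ and every $k$,*

$$
\Delta_k\ge\Big(1-\frac{2L}{\rho\mu}\eta k\Big)\Delta_0.
$$

*(ii) Suppose that $f$ is quadratic and $\eta L/\mu\le1$. For the probabilistic approach on $\mathcal G$, there is a nonoptimal $x_0$ such that $\mathbb E\Delta_k\ge(1-\eta L/\mu)^{2k}\Delta_0$ for all $k$.*

*Proof.* (i) By strong convexity, there is an $x_0$ with $\nabla f(x_0)=r$. Each increment $x_{l+1}-x_l$ lies in $V(\Gamma)$ for some $\Gamma\in\mathcal G$. Convexity and Lemma 3.1 therefore give

$$
f_0-f_k\le\langle r,x_0-x_k\rangle
\le\sqrt\eta\,\|r\|_*\sum_{l<k}\|x_{l+1}-x_l\|_A
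\le\|r\|_*\sqrt{\frac{\eta k(f_0-f_k)}{\rho\mu}}.
$$

Hence $f_0-f_k\le\eta k\|r\|_*^2/(\rho\mu)$. By (1), $\|r\|_*^2\le2L\Delta_0$.

(ii) Let $H$ be the Hessian and $x_\star$ the minimizer. Since $\rho<1/2$, the unit step is accepted. A step on $\Gamma^i$ thus multiplies the error by $I-Q_i$, where $Q_i$ is the $H$-orthogonal projection onto $V(\Gamma^i)$. For $v=H^{-1}r$ we have

$$
\|Q_iv\|_H^2\le\|r\|_{\Gamma^i}^2/\mu,\qquad\|v\|_H^2\ge\|r\|_*^2/L.
$$

The $H$-selfadjoint operator $\sum_i\omega_iQ_i$ therefore has an eigenvalue $\vartheta\in[0,\eta L/\mu]$. If $x_0-x_\star$ is a corresponding eigenvector, then $\mathbb E(x_k-x_\star)=(1-\vartheta)^k(x_0-x_\star)$. Jensen's inequality completes the proof. ∎

## 4. Periodic Families of Coarse Grids

We now fix the pattern of the coarse grids and refine the mesh. Let $M\ge2$, write $\mathbb Z_M$ for the integers modulo $M$, and let

$$
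G^i=G_1^i\times\dots\times G_d^i\subseteq\mathbb Z_M^d,\qquad i=1,\dots,p,
$$

be nonempty sets whose union is $\mathbb Z_M^d$. For $N\ge2M$, define

$$
\Gamma^i=\{y\in\Omega:\ y\bmod M\in G^i\},
$$

and let $R_i$ be the corresponding restriction operator. We call this a *periodic covering family*. By Proposition 2.2, covering is exactly the spanning condition.

In this section, $c$ and $C$ denote positive constants that may depend on $d$, $M$, the sets $G^i$, the probabilities, $L/\mu$, $\rho$ and $\beta$. They do not depend on $N$ or $k$.

### 4.1. The Defect of a Family

A function on a product set has *order at most $l$* if it is a sum of functions that each depend on at most $l$ coordinates. Order at most $0$ means constant, and by convention order at most $-1$ means zero. A function on $\mathbb Z_M^d$ has *full order* if it does not have order at most $d-1$.

**Definition 4.1.** The *defect* of the family is the largest $s\in\{0,\dots,d\}$ for which some function $w:\mathbb Z_M^d\to\mathbb R$ of full order has order at most $d-s$ on each $G^i$.

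A positive defect means that some periodic pattern looks simpler on every coarse grid than it is on the fine grid.

We also need a dual description. Let $Z(G_j)$ be the space of functions on $\mathbb Z_M$ that are supported in $G_j$ and have sum zero. Put $Z=Z(\mathbb Z_M)$, and for a product set $G$ define

$$
Z_J(G)=\bigotimes_{j\in J}Z(G_j)\otimes\bigotimes_{j\notin J}\mathbb R^{G_j}.
$$

**Lemma 4.2.** *Let $0\le\nu\le d$. The defect is at most $\nu$ if and only if*

$$
Z^{\otimes d}\subseteq\sum_{i=1}^p\ \sum_{|J|=d-\nu}Z_J(G^i). \tag{4}
$$

*Proof.* Each $\mathbb R^{G_j}$ is the orthogonal sum of $Z(G_j)$ and the constants on $G_j$. This gives the orthogonal decomposition of Hoeffding [9],

$$
\mathbb R^G=\bigoplus_J\Big(\bigotimes_{j\in J}Z(G_j)\otimes\bigotimes_{j\notin J}\mathbb R\mathbf 1_{G_j}\Big). \tag{5}
$$

The functions of order at most $l-1$ on $G$ form the sum of the terms with $|J|\le l-1$. Their orthogonal complement in $\mathbb R^G$ is therefore $\sum_{|J|=l}Z_J(G)$.

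Taking orthogonal complements, (4) says that no function of full order has order at most $d-\nu-1$ on every $G^i$. For $\nu<d$, this says that the defect is at most $\nu$. For $\nu=d$ both statements hold, since a function that vanishes on every $G^i$ is zero. ∎

In particular, the defect can be found by rank computations whose size does not depend on $N$.

### 4.2. Analysis

We first construct a decomposition in the Euclidean norm. The idea is to lift (4) from one period to a bounded neighborhood of each fine node.

**Lemma 4.3.** *If the defect is $s$, then every $u\in\mathbb R^\Omega$ can be written as $u=\sum_iu_i$, with $u_i\in V(\Gamma^i)$ and $\|u_i\|\le CN^{2s}\|u\|$.*

*Proof.* We begin in one dimension. For $y\in\{1,\dots,N-1\}$, choose a set $I_y\subseteq\{0,\dots,N\}$ of $2M$ consecutive integers that contains $y-1$, $y$ and $y+1$. To $h\in\mathbb R^{I_y}$ associate its two moments in each residue class:

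$$
z^0(a)=\sum_{t\equiv a}h(t),\qquad z^1(a)=\sum_{t\equiv a}(t-y)h(t),\qquad a\in\mathbb Z_M.
$$

Each class has exactly two points in $I_y$, so this map is a bijection. Its inverse has the form $h=E_y^0z^0+E_y^1z^1$, with $\|E_y^e\|\le C$ for $e=0,1$. We regard $E_y^ez$ as a vector in $\mathbb R^{N-1}$ by extending it by zero and deleting any entries at $0$ and $N$. These maps have three properties.

(a) If $z$ is supported in a set of residues, then $E_y^ez$ is supported at nodes with those residues.

(b) We have $T\delta_y=E_y^0z_y^0+E_y^1z_y^1$ for some $z_y^0,z_y^1\in Z$ of bounded norm. Indeed, the zeroth and first moments of $2\delta_y-\delta_{y-1}-\delta_{y+1}$, summed over all classes, vanish.

(c) If $z\in Z$, then $T^{-1}E_y^ez$ is supported in $I_y$ and has norm at most $C\|z\|$.

To see (c), let $h$ be $E_y^ez$ before deletion of the boundary entries. Then $\sum_th(t)=\sum_tt\,h(t)=0$, and so

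$$
v(t)=-\sum_{t'\in I_y}h(t')\max\{t-t',0\}
$$

vanishes for $t\le\min I_y$ and for $t\ge\max I_y$. In particular, $v(0)=v(N)=0$. Since $2v(t)-v(t-1)-v(t+1)=h(t)$, we have $v=T^{-1}E_y^ez$, which proves (c).

Now let $y\in\Omega$. For $e\in\{0,1\}^d$, put $E_y^e=\bigotimes_jE_{y_j}^{e_j}$ and $z_y^e=\bigotimes_jz_{y_j}^{e_j}\in Z^{\otimes d}$. By (b),

$$
B\delta_y=\sum_eE_y^ez_y^e.
$$

By Lemma 4.2, there are linear maps $S_{i,J}:Z^{\otimes d}\to Z_J(G^i)$, indexed by $i$ and by the sets $J$ with $|J|=d-s$, whose sum is the identity on $Z^{\otimes d}$. They do not depend on $N$. Define

$$
v_{y,i,J}=T_J^{-1}\sum_eE_y^eS_{i,J}z_y^e.
$$

By (a), $T_Jv_{y,i,J}$ is supported in $\Gamma^i$. By (c), applied in each direction $j\in J$, the vector $v_{y,i,J}$ is supported in the box $\prod_jI_{y_j}$ and has norm at most $C$. Each node belongs to a bounded number of these boxes. Hence

$$
v_{i,J}=\sum_{y\in\Omega}u(y)v_{y,i,J}
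$$

satisfies $\|v_{i,J}\|\le C\|u\|$, and $Bu=\sum_{i,J}T_Jv_{i,J}$. Finally, set

$$
u_i=B^{-1}\sum_JT_Jv_{i,J}=\sum_JT_{J^c}^{-1}v_{i,J}.
$$

These vectors sum to $u$, and $u_i\in V(\Gamma^i)$ by Proposition 2.2. Since $|J^c|=s$, we have $\|T_{J^c}^{-1}\|=\lambda^{-s}\le N^{2s}$. ∎

We next pass to the energy norm. From now on,

$$
\gamma=\min\{4s,\ 4d-2\}.
$$

**Lemma 4.4.** *The decomposition (2) holds with $K=CN^\gamma$.*

*Proof.* We first obtain the exponent $4s$. Let $\tilde u\in V(\Gamma^1)$ be the multilinear interpolant of $u$. The cells of $\Gamma^1$ have sides of length at most $M$, and $\tilde u(y)$ is a convex combination of the values of $u$ at the corners of a cell containing $y$. Each corner is joined to $y$ by a path of at most $dM$ fine edges inside that cell. Summing the squared differences along these paths gives

$$
\|u-\tilde u\|\le C\|u\|_A.
$$

Since $\|A\|\le4d$, it follows that $\|\tilde u\|_A\le C\|u\|_A$. Apply Lemma 4.3 to $u-\tilde u$ and add $\tilde u$ to the first component. Using $\|A\|\le4d$ again, we obtain (2) with $K=CN^{4s}$.

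For the exponent $4d-2$, partition $\Omega$ into sets $\Omega_i\subseteq\Gamma^i$ and put $u_i=B^{-1}(\mathbf 1_{\Omega_i}Bu)\in V(\Gamma^i)$. The eigenvalues of $AB^{-2}$ have the form

$$
\sum_j\lambda_j^{-1}\prod_{l\ne j}\lambda_l^{-2},\qquad\lambda_1,\dots,\lambda_d\in[\lambda,4],
$$

so they lie between $d\,4^{1-2d}$ and $d\,\lambda^{1-2d}$. Therefore

$$
\sum_i\|u_i\|_A^2\le d\lambda^{1-2d}\|Bu\|^2\le(4/\lambda)^{2d-1}\|u\|_A^2\le N^{4d-2}\|u\|_A^2.\qquad∎
$$

For the matching lower bound, we multiply the pattern from Definition 4.1 by a slowly varying function. This extends the familiar aliasing of the highest and lowest Fourier modes on a dyadic grid [1].

**Lemma 4.5.** *There is an $r\ne0$ such that, for $i=1,\dots,p$,*

$$
\|r\|_{\Gamma^i}^2\le CN^{-\gamma}\|r\|_*^2\qquad\text{and}\qquad\|R_ir\|\le CN^{-2s}\|r\|.
$$

*Proof.* The entries of $R_i$ lie in $[0,1]$, and each row and column has a bounded number of nonzero entries. Hence $\|R_i\|\le C$. For bounded $N$ any $r\ne0$ will do, so we may assume that $N$ is large.

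Take $w$ from Definition 4.1, extend it periodically, and define

$$
\Psi(y)=\prod_{j=1}^d\sin\frac{\pi y_j}N,\qquad r=B(w\Psi).
$$

We first bound $r$ from below. Let $\bar B$ be the product of the negative second differences in all directions on $\mathbb Z_M^d$. The second difference on $\mathbb Z_M$ annihilates constants and is invertible on $Z$. By (5), the kernel of $\bar B$ consists of the functions of order at most $d-1$. Thus $(\bar Bw)(a)\ne0$ for some $a\in\mathbb Z_M^d$.

There are at least $cN^d$ nodes $y\equiv a$ in $[N/4,3N/4]^d$. At each of them,

$$
r(y)=\Psi(y)(\bar Bw)(a)+O(1/N),\qquad\Psi(y)\ge2^{-d/2}.
$$

For large $N$, this gives

$$
4d\,\|r\|_*^2\ge\|r\|^2\ge cN^d. \tag{6}
$$

Now fix $i$. On $G^i$ we can write $w=\sum_{|J|=d-s}w_J$, where $w_J$ depends only on the coordinates in $J$. Extend each $w_J$ to a periodic function of these coordinates. For $j\notin J$ we have $T_j(w_J\Psi)=\lambda w_J\Psi$, and so

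$$
r_i:=B\sum_Jw_J\Psi=\lambda^s\sum_JT_J(w_J\Psi).
$$

If $u\in V(\Gamma^i)$, then $Bu$ is supported in $\Gamma^i$, where $w$ and $\sum_Jw_J$ agree. Hence

$$
\langle r,u\rangle=\langle w\Psi,Bu\rangle=\langle r_i,u\rangle.
$$

It follows that $R_ir=R_ir_i$ and $\|r\|_{\Gamma^i}\le\|r_i\|_*$. Since $\|w_J\Psi\|\le CN^{d/2}$, we have $\|r_i\|\le C\lambda^sN^{d/2}$. With (6), this proves the second claim.

If $s<d$, each $J$ is nonempty, and comparing eigenvalues gives $\|A^{-1/2}T_J\|\le4^d$. Then $\|r_i\|_*^2\le C\lambda^{2s}N^d$. If $s=d$, then $J$ is empty, and $\|A^{-1}\|\le1/\lambda$ gives $\|r_i\|_*^2\le C\lambda^{2d-1}N^d$. In both cases $\|r_i\|_*^2\le CN^{d-\gamma}$, and (6) proves the first claim. ∎

### 4.3. Convergence

These lemmas determine the rate for every periodic covering family.

**Theorem 4.6.** *Fix a periodic covering family with period $M$ and defect $s$, and let $\gamma=\min\{4s,4d-2\}$. Let $N\ge2M$, and let $f$ satisfy Assumption 2.1.*

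*(i) For every $x_0$, the cyclical approach satisfies*

$$
\Delta_k\le(1-cN^{-\gamma})^{\lfloor k/p\rfloor}\Delta_0,
$$

*and the probabilistic approach satisfies $\mathbb E\Delta_k\le(1-cN^{-\gamma})^k\Delta_0$.*

*(ii) There is a nonoptimal $x_0$ such that, for every sequence of grids from the family,*

$$
\Delta_k\ge(1-CkN^{-\gamma})\Delta_0\qquad\text{for all }k.
$$

*(iii) If $f$ is quadratic, $s\ge1$ and $N$ is sufficiently large, then for some nonoptimal $x_0$ the probabilistic approach satisfies $\mathbb E\Delta_k\ge(1-CN^{-\gamma})^{2k}\Delta_0$ for all $k$.*

*Proof.* Part (i) follows from Lemmas 3.2 and 4.4. Parts (ii) and (iii) follow from Lemmas 3.3 and 4.5. ∎

Halving the gap thus takes $\Theta(N^\gamma)$ steps in the worst case. The starting point in (ii) does not depend on the sequence, so the lower bound also covers greedy and other adaptive selection rules.

For comparison, steepest descent with stepsize $1/(4dL)$ halves the gap in $O(N^2)$ steps. When $d\ge2$, the exponent $\gamma$ is either $0$ or at least $4$. A periodic covering family is then either mesh-independent or, in the worst case, slower than steepest descent by a factor of order at least $N^2$.

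The same lemmas give the quantitative form of [8, Proposition 2.7].

**Corollary 4.7.** *For a fixed periodic covering family with defect $s$, and $N\ge2M$,*

$$
cN^{-2s}\le\min_{g\ne0}\ \max_{1\le i\le p}\frac{\|R_ig\|}{\|g\|}\le CN^{-2s}.
$$

*Proof.* The upper bound is in Lemma 4.5. For the lower bound, write $g=\sum_iu_i$ as in Lemma 4.3. Each $u_i$ is the prolongation of its nodal values, so

$$
\|g\|^2=\sum_i\langle R_ig,\,u_i|_{\Gamma^i}\rangle\le CN^{2s}\|g\|\max_i\|R_ig\|.\qquad∎
$$

Consider the usual test $\|Rg\|\ge\kappa\|g\|$ for accepting a coarse model [5, 8, 14]. By Corollary 4.7, the defect is zero exactly when there is a mesh-independent $\kappa>0$ for which every gradient passes the test on some grid of the family.

## 5. Coarse Grids with Large Spacing

Theorem 4.6 keeps the family fixed. We now ask what the best possible rate is when the coarse models must be small. A tensor grid is *$m$-separated* if distinct points of each $\Gamma_j$ are at least $m$ apart. The two boundary cells in each direction may be shorter, and no periodicity is required.

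In this section, $m$ is an integer with $1\le m<N/4$. The constants depend only on $d$, $L/\mu$, $\rho$ and $\beta$.

### 5.1. Analysis

We first show that a single gradient is small on all $m$-separated grids.

**Lemma 5.1.** *There is an $r\ne0$ such that $\|r\|_\Gamma^2\le Cm^{2-4d}\|r\|_*^2$ for every $m$-separated tensor grid $\Gamma$.*

*Proof.* Define

$$
w(t)=(-1)^t\sin^2(\pi t/N),\qquad\zeta=Tw,\qquad r=\zeta^{\otimes d}.
$$

The signs of $w$ alternate, so $|\zeta(t)|\ge2\sin^2(\pi t/N)$. Since $\sum_t\sin^2(\pi t/N)=N/2$, the Cauchy–Schwarz inequality gives $\|\zeta\|^2\ge N$. Hence $\|r\|_*^2\ge N^d/(4d)$.

Let $u\in V(\Gamma_j)$. For a cell of $\Gamma_j$, write $\ell$ for its length, and $[u]$ and $[w]$ for the increments across it. With sums over cells,

$$
\langle\zeta,u\rangle=\sum\frac{[w][u]}\ell,\qquad
\langle Tu,u\rangle=\sum\frac{[u]^2}\ell,\qquad
\|u\|^2\ge\frac1{12}\sum\ell\,[u]^2.
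$$

The two identities follow by summation by parts. For the inequality, extend $u$ piecewise linearly. Convexity of $u^2$ on each fine cell gives $\|u\|^2\ge\int_0^Nu^2$, and the integral over a coarse cell is at least $\ell[u]^2/12$.

There are at most $N/m$ interior cells, and each has $\ell\ge m$ and $|[w]|\le2$. On the two boundary cells, $|[w]|\le\pi^2\ell^2/N^2$. Therefore

$$
\sum\frac{[w]^2}{\ell}\le\frac{4N}{m^2}+\frac{2\pi^4}{N}\le\frac{CN}{m^2},\qquad
\sum\frac{[w]^2}{\ell^3}\le\frac{4N}{m^4}+\frac{2\pi^4}{N^3}\le\frac{CN}{m^4}.
$$

By the Cauchy–Schwarz inequality,

$$
\langle\zeta,u\rangle^2\le\frac{CN}{m^2}\langle Tu,u\rangle
\qquad\text{and}\qquad
\langle\zeta,u\rangle^2\le\frac{CN}{m^4}\|u\|^2.
$$

Use the first estimate in direction $1$ and the second in the other directions. The norm of a tensor product of linear functionals on inner product spaces is the product of their norms. For every $u\in V(\Gamma)$ we thus have

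$$
\langle r,u\rangle^2\le CN^dm^{-2-4(d-1)}\langle T_1u,u\rangle\le CN^dm^{2-4d}\|u\|_A^2.\qquad∎
$$

To attain this bound, we use $4m+1$ grids in one dimension. Let $\Gamma^\circ$ consist of the multiples of $2m$ in $\{1,\dots,N-1\}$. For each $a\in\mathbb Z_{4m}$, choose $b(a)\in\{0,2m\}$ at cyclic distance at least $m$ from $a$, and let

$$
\Gamma^a=\{t\in\{1,\dots,N-1\}:\ t\equiv a\ \text{ or }\ t\equiv b(a)\pmod{4m}\}.
$$

All these grids are $m$-separated. We give them the probabilities $\omega_\circ=1/2$ and $\omega_a=1/(8m)$. In $d$ dimensions, we draw the $d$ factors of a tensor grid independently from this distribution.

**Lemma 5.2.** *For this distribution, (2) holds with $K=Cm^{4d-2}$.*

*Proof.* We begin in one dimension. For a node $t\equiv a$, let $t^-<t<t^+$ be its neighbors in $\Gamma^a\cup\{0,N\}$. They belong to $\Gamma^\circ\cup\{0,N\}$, and $t^+-t^-\le4m$. Let $h_t\in V(\Gamma^a)$ be the hat function at $t$ with height

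$$
h_t(t)=\frac{(t-t^-)(t^+-t)}{t^+-t^-}\le m.
$$

With this height, $(Th_t)(t)=1$, so $Th_t-\delta_t$ is supported in $\Gamma^\circ$. Moreover, $\langle Th_t,h_t\rangle\le m$ and $\|h_t\|^2\le4m^3$. Define

$$
S_au=\sum_{t\equiv a}(Tu)(t)\,h_t\in V(\Gamma^a),\qquad S_\circ u=u-\sum_{a\in\mathbb Z_{4m}}S_au.
$$

The vector $TS_\circ u$ is supported in $\Gamma^\circ$, so $S_\circ u\in V(\Gamma^\circ)$.

For fixed $a$, the functions $h_t$ with $t\equiv a$ are orthogonal in both the Euclidean and the $T$ inner product. Hence

$$
\begin{aligned}
\sum_{a\in\mathbb Z_{4m}}\omega_a^{-1}\langle TS_au,S_au\rangle&\le8m^2\|Tu\|^2\le32m^2\langle Tu,u\rangle,\\
\sum_{a\in\mathbb Z_{4m}}\omega_a^{-1}\|S_au\|^2&\le32m^4\|Tu\|^2\le512m^4\|u\|^2.
\end{aligned}
$$

In either norm, $\|S_\circ u\|^2\le2\|u\|^2+8m\sum_a\|S_au\|^2$. Including the index $\circ$ in the sums, we obtain

$$
\sum_aS_a=I,\qquad
\sum_a\omega_a^{-1}S_a^TTS_a\preceq Cm^2T,\qquad
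\sum_a\omega_a^{-1}S_a^TS_a\preceq Cm^4I.
$$

In $d$ dimensions, let $S_{\mathbf a}=\bigotimes_jS_{a_j}$ and $\omega_{\mathbf a}=\prod_j\omega_{a_j}$. These operators sum to the identity and map into the corresponding coarse spaces. Taking tensor products of the inequalities above gives

$$
\sum_{\mathbf a}\omega_{\mathbf a}^{-1}S_{\mathbf a}^TT_jS_{\mathbf a}\preceq Cm^{2+4(d-1)}T_j.
$$

Summing over $j$ proves the lemma. ∎

### 5.2. Convergence

**Theorem 5.3.** *Let $f$ satisfy Assumption 2.1, and let $1\le m<N/4$.*

*(i) There is a nonoptimal $x_0$ such that Algorithm 1, with any sequence of $m$-separated tensor grids, satisfies*

$$
\Delta_k\ge(1-Ckm^{2-4d})\Delta_0\qquad\text{for all }k.
$$

*(ii) With the $m$-separated grids and the probabilities of Lemma 5.2, every $x_0$ gives*

$$
\mathbb E\Delta_k\le(1-cm^{2-4d})^k\Delta_0.
$$

*The constants do not depend on $N$ or $m$.*

*Proof.* Part (i) follows from Lemmas 3.3 and 5.1, and part (ii) from Lemmas 3.2 and 5.2. ∎

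The construction shows that $O(m^d)$ coarse grids of this kind suffice to span the fine space. Even with the best choice of grids, halving the gap takes order $m^2$, $m^6$ and $m^{10}$ steps in the worst case in dimensions one, two and three.

## 6. Examples

We now evaluate the exponent in Theorem 4.6 for three kinds of families.

### 6.1. One-dimensional Grids

Uniform grids in one dimension are residue classes. By Proposition 2.2, finitely many of them span the fine space on all large meshes exactly when they form a covering system of congruences in the sense of Erdős [3]. Their rate is decided by the *intersection graph*, in which $i$ and $i'$ are adjacent when $G^i\cap G^{i'}\ne\emptyset$.

**Corollary 6.1.** *For $d=1$, a periodic covering family has $\gamma=0$ if its intersection graph is connected, and $\gamma=2$ otherwise.*

*Proof.* The defect is $1$ exactly when some nonconstant function is constant on every $G^i$. Such a function exists exactly when the graph is disconnected. ∎

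The even and odd nodes therefore give $\gamma=2$, and adding the multiples of three gives $\gamma=0$. The covering system

$$
0\bmod2,\quad0\bmod3,\quad1\bmod4,\quad5\bmod6,\quad7\bmod12
$$

has $\gamma=2$, because its last class meets none of the others.

### 6.2. Shifted Cubic Grids

**Corollary 6.2.** *Let $\mathcal M$ be a finite nonempty set of integers greater than one. The family of all grids $a+m\mathbb Z^d$, with $m\in\mathcal M$ and $a\in\mathbb Z^d$, has defect*

$$
s=\max_{q_1,\dots,q_d}\ \min_{m\in\mathcal M}\ \#\{j:\ q_j\text{ divides }m\},
$$

*where $q_1,\dots,q_d$ range over primes and may repeat.*

*Proof.* Let $M$ be the least common multiple of $\mathcal M$. The functions that have order at most $l$ on every grid form a translation-invariant space. Its complexification is therefore spanned by characters of $\mathbb Z_M^d$. The space contains a function of full order exactly when one of these characters has full order, so it suffices to consider characters in Definition 4.1.

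Write a character as $\chi_1\otimes\dots\otimes\chi_d$, and let $q_j$ be the least period of $\chi_j$. Every divisor of $M$ occurs as such a period. By (5), the character has full order exactly when all $q_j>1$.

On a residue class modulo $m$, the factor $\chi_j$ is constant if $q_j$ divides $m$, and has sum zero otherwise. By (5), the order of the character on $a+m\mathbb Z^d$ is exactly $d-\#\{j:q_j\mid m\}$. This gives the formula with the $q_j$ ranging over the divisors of $M$ greater than one.

Replacing $q_j$ by one of its prime factors cannot decrease any of the counts, and primes that do not divide $M$ contribute nothing. The maximum is therefore unchanged if the $q_j$ range over primes. ∎

The rate is thus mesh-independent if and only if no set of $d$ primes contains a divisor of every spacing. This requires at least $d+1$ spacings. For $n$ pairwise coprime spacings, the formula gives $s=\lfloor d/n\rfloor$, so $d+1$ such spacings suffice. If all the spacings have a common factor greater than one, then $s=d$.

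**Table 1.** Order of the worst-case number of steps needed to halve the gap, using all shifts of the given spacings.

| Spacings | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $\{2\}$ or $\{2,4,8\}$ | $N^2$ | $N^6$ | $N^{10}$ |
| $\{6,10,15\}$ | $1$ | $N^4$ | $N^8$ |
| $\{2,3\}$ | $1$ | $N^4$ | $N^4$ |
| $\{2,3,5\}$ | $1$ | $1$ | $N^4$ |
| $\{2,3,5,7\}$ | $1$ | $1$ | $1$ |

### 6.3. Families with Small Overlap

The last example shows that every exponent in Theorem 4.6 occurs.

**Corollary 6.3.** *Let $q\ge3$ be odd and $0\le\nu\le d$. In each of the first $\nu$ directions, allow the even nodes or the odd nodes. In each remaining direction, allow the even nodes, the odd nodes, or the multiples of $q$. The family of all resulting tensor grids has defect $\nu$.*

*Proof.* Take $M=2q$. The function $(-1)^{y_1+\dots+y_d}$ has full order, and on each grid it does not depend on the first $\nu$ coordinates. Hence the defect is at least $\nu$.

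For the reverse inequality, note that

$$
Z=Z(\text{even})+Z(\text{odd})+Z(\{0,q\}),\qquad Z\subseteq\mathbb R^{\text{even}}+\mathbb R^{\text{odd}}.
$$

The first identity holds because subtracting a suitable multiple of $\delta_0-\delta_q$ from an element of $Z$ makes its sums over both parity classes zero. Taking tensor products gives (4), using only $J=\{\nu+1,\dots,d\}$. Lemma 4.2 completes the proof. ∎

For $\nu=d$, the $2^d$ coarse spaces form a direct sum and $\gamma=4d-2$. For $\nu=0$, the rate is mesh-independent, and the total dimension of the $3^d$ coarse spaces is asymptotically $(1+1/q)^d$ times the fine dimension. An arbitrarily small fixed proportion of extra coarse variables therefore removes the factor $N^{4d-2}$, with constants that depend on $q$.

## 7. Comments and Perspectives

For uniformly elliptic convex problems on a cube with multilinear interpolation, we have determined what the multiple coarse models proposed in [8] can achieve without fine correction steps. For a fixed periodic family, the spanning condition guarantees that $O(N^{4d-2})$ steps halve the gap, and the shifted dyadic grids show that this cannot be improved. The rate is mesh-independent exactly when the defect is zero. With spacing at least $m$, the best attainable worst-case count is of order $m^{4d-2}$.

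These results count iterations from the worst starting point. They do not show that a method without fine steps is faster in practice than standard multigrid. The lower bounds use the fact that each step moves within one coarse space and gives sufficient decrease, so they do not cover Krylov or momentum methods that recombine earlier steps.

The analysis also uses the tensor structure, through the identity $V(\Gamma)=B^{-1}\mathbb R^\Gamma$. We do not know which invariant replaces the defect for simplicial meshes, rotated grids, or interpolation that depends on the Hessian.

## References

[1] W. L. Briggs, V. E. Henson, and S. F. McCormick. *A Multigrid Tutorial*. SIAM, second edition, 2000.

[2] C. C. Douglas and W. L. Miranker. Constructive interference in parallel algorithms. *SIAM Journal on Numerical Analysis*, 25:376–398, 1988.

[3] P. Erdős. On integers of the form $2^k+p$ and some related problems. *Summa Brasiliensis Mathematicae*, 2:113–123, 1950.

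[4] P. O. Frederickson and O. A. McBryan. Parallel superconvergent multigrid. In S. F. McCormick, editor, *Multigrid Methods: Theory, Applications, and Supercomputing*. Marcel Dekker, 1988.

[5] S. Gratton, A. Sartenaer, and P. L. Toint. Recursive trust-region methods for multiscale nonlinear optimization. *SIAM Journal on Optimization*, 19:414–444, 2008.

[6] M. Griebel and P. Oswald. Greedy and randomized versions of the multiplicative Schwarz method. *Linear Algebra and its Applications*, 437:1596–1610, 2012.

[7] W. Hackbusch. The frequency decomposition multi-grid method. Part I: Application to anisotropic equations. *Numerische Mathematik*, 56:229–245, 1989.

[8] C. P. Ho, M. Kočvara, and P. Parpas. Newton-type multilevel optimization method. arXiv:1911.11366, 2019.

[9] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

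[10] S. G. Nash. A multigrid approach to discretized optimization problems. *Optimization Methods and Software*, 14:99–116, 2000.

[11] X.-C. Tai and J. Xu. Global and uniform convergence of subspace correction methods for some convex optimization problems. *Mathematics of Computation*, 71:105–124, 2002.

[12] N. Tsipinakis and M. Voigt. Global $\mathcal O(k^{-2})$ convergence of multilevel gradient-regularized Newton methods. arXiv:2610.35195, 2026.

[13] F. Vanmaele, Y. Elshiaty, and S. Petra. Multilevel optimization: Geometric coarse models and convergence analysis. arXiv:2505.11104, 2025.

[14] Z. Wen and D. Goldfarb. A line search multigrid method for large-scale nonlinear optimization. *SIAM Journal on Optimization*, 20:1478–1503, 2009.

[15] J. Xu. Iterative methods by space decomposition and subspace correction. *SIAM Review*, 34:581–613, 1992.

[16] J. Xu and L. Zikatanov. The method of alternating projections and the method of subspace corrections in Hilbert space. *Journal of the American Mathematical Society*, 15:573–597, 2002.
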